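\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Dom}{\mathfrak{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
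\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Fad}{\mathcal{F}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title[Second-order conditions for 3D critical CBFEs]{Analytic control-to-state map and second-order optimality conditions for three-dimensional critical convective Brinkman--Forchheimer equations with $4\beta\mu\geq1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study velocity tracking for the 3D convective Brinkman--Forchheimer equations with cubic absorption, viscosity $\mu$ and Forchheimer coefficient $\beta$. The domain is any bounded open set, the initial velocity is solenoidal and only square integrable, and the distributed control ranges over a bounded closed convex subset of $L^2$. For $4\beta\mu\ge1$, equality included, we prove that the control-to-state map is real analytic and that the adjoint state is unique. We deduce first-order conditions, and second-order necessary and sufficient conditions which have no gap for box constraints. Kinra and Cipriano had obtained first-order conditions for $2\beta\mu>1$ on $C^2$ domains, without differentiability. For arbitrary $\beta,\mu>0$ we prove weaker statements, with an adjoint state defined by transposition: a Fritz John rule if the admissible set has an interior point, and a normal multiplier rule for almost every enlargement of a general admissible set.
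\end{abstract}

\maketitle

\section{Introduction}

Let $\Dom\subset\mathbb{R}^3$ be a nonempty bounded open set and let $T>0$. We consider the problem of steering, by a distributed force $f$, the velocity $u$ in the critical convective Brinkman--Forchheimer equations (CBFEs)
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^2u+\nabla\pi&=f&&\text{in }\Dom\times(0,T),\\
\nabla\cdot u&=0&&\text{in }\Dom\times(0,T),\\
u&=0&&\text{on }\partial\Dom\times(0,T),\\
u(0)&=u_0&&\text{in }\Dom.
\end{aligned}
\right.
\end{equation}
Here $\pi$ is the pressure, and $\mu>0$, $\alpha\geq0$ and $\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients. The cubic term scales like the convective term, so the theory depends on the product $\beta\mu$. On the torus, Hajduk and Robinson \cite{HR} obtained global strong solutions for $H^1$ data when $4\beta\mu\ge1$. On smooth bounded domains, Gautam and Mohan \cite{GM1} proved that weak solutions exist and are unique when $2\beta\mu\geq1$. Regular solutions of damped Navier--Stokes systems on such domains are studied in \cite{KZ,KL}.

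Optimal control of the two-dimensional CBFEs was treated by Mohan \cite{M}. In three dimensions, the work closest to ours is that of Kinra and Cipriano \cite{KC}. They assume that $\Dom$ is simply connected with $C^2$ boundary and that $2\beta\mu>1$. Their main theorem provides an optimal pair, together with a weak solution of the adjoint system for which the first-order variational inequality holds. Following Arada \cite{A}, they bypass the differentiability of the control-to-state map, and they do not obtain uniqueness of the adjoint state. More recently, Gautam and Mohan \cite{GM2} proved a maximum principle and a verification theorem for strong solutions on the torus, assuming $2\beta\mu\ge1$ in the critical case. For the Navier--Stokes equations, second-order conditions are available in two dimensions \cite{TW}, and in three dimensions for states in $L^8(0,T;\LL^4)$, see \cite{CC}. We know of no such conditions for weak solutions of \eqref{cbf}.

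The obstacle identified in \cite{KC} is that the energy estimate does not put linearized and adjoint states in $L^4(0,T;\LL^4)$, so that they cannot be tested against each other. We show that linearized states, and differences of states with the same initial value, belong to $L^8(0,T;\LL^4)$ up to the initial time, although $u_0$ is only square integrable. No regularity of $\partial\Dom$ is needed. We use the following assumption.

\begin{hypothesis}\label{hyp}
The coefficients satisfy $4\beta\mu\geq1$.
\end{hypothesis}

The proof has three steps. First, when $4\beta\mu=1$, the usual absorption of the convective term in the linearized energy estimate leaves no multiple of $\|\nabla w\|_2^2$. We observe that what remains still controls $\nabla|w|$, the stationary operator tested against $w$, and its second derivative tested against $w$ (Lemma \ref{lem-key}). Second, this yields $\|u(t)\|_4\le Ct^{-1/4}$ for unforced solutions, and this singularity is exactly compensated by the factor $t^{1/2}$ gained by a perturbation that starts from rest. Third, a general force is switched on in finitely many small pieces, each of which perturbs an unforced solution.

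\subsection*{Main results}
The spaces $\HH$, $\VV$ and the operators used below are defined in Section \ref{sec2}. Put
\[
\cU=L^2(0,T;\LL^2),\qquad \cE=C([0,T];\HH)\cap L^2(0,T;\VV)\cap L^4(0,T;\LL^4).
\]
Fix $u_0\in\HH$, $u_d\in\cU$, $\lambda>0$ and a nonempty bounded closed convex set $\Fad\subset\cU$. The cost is
\[
\mathcal J(f,u)=\frac12\|u-u_d\|_\cU^2+\frac\lambda2\|f\|_\cU^2,
\]
and the control problem is
\begin{equation}\label{ocp}
\min\big\{\mathcal J(f,u):\ f\in\Fad,\ u\in\cE\text{ is a weak solution of \eqref{cbf} with force }f\big\}.
\end{equation}
When the weak solution is unique, we denote it by $\cS(f)$ and set $j(f)=\mathcal J(f,\cS(f))$. Local minimizers refer to the norm of $\cU$. For $f\in\Fad$ let $\mathcal R(f)=\{s(v-f):s\ge0,\ v\in\Fad\}$, and, if $j$ is differentiable, define the critical cones
\[
\cK_0(f)=\overline{\mathcal R(f)\cap\ker j'(f)}\ \subset\ \cK(f)=\overline{\mathcal R(f)}\cap\ker j'(f).
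\]

\begin{theorem}\label{main}
Let $\Dom$ be any bounded open set, let $u_0\in\HH$, and assume Hypothesis \ref{hyp}. Then \eqref{cbf} has a unique weak solution for each $f\in\cU$, problem \eqref{ocp} has an optimal pair, and the following hold.
\begin{enumerate}
\item[(i)] The map $f\mapsto\cS(f)-\cS(0)$ is real analytic from $\cU$ into $\cE\cap L^8(0,T;\LL^4)$, and it is Lipschitz on bounded sets. In particular, $j$ is real analytic on $\cU$.
\item[(ii)] For each $f\in\cU$ and $u=\cS(f)$, the adjoint system
\begin{equation}\label{adj-main}
\left\{
\begin{aligned}
-q'+\mu\cA q-\cB(u,q)+\sum_{i=1}^3q_i\nabla u_i+\alpha q+\beta|u|^2q+2\beta(u\cdot q)u&=u-u_d\quad\text{in }\VV',\\
q(T)&=0
\end{aligned}
\right.
\end{equation}
has exactly one weak solution in the sense of Definition \ref{def-adj}. It belongs to $L^\infty(0,T;\HH)\cap L^2(0,T;\LL^6)$, and $t^{1/4}\nabla q$ and $t^{1/4}|u|q$ are square integrable. The weight $t^{1/4}$ can be dropped if $4\beta\mu>1$. Moreover $j'(f)g=(q+\lambda f,g)_\cU$, and every local minimizer $f$ of $j$ on $\Fad$ satisfies
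\begin{equation}\label{vi}
(q+\lambda f,v-f)_\cU\geq0\qquad\text{for all }v\in\Fad.
\end{equation}
\item[(iii)] Every local minimizer $f$ satisfies $j''(f)[g,g]\ge0$ for $g\in\cK_0(f)$. If $f\in\Fad$ satisfies \eqref{vi} and
\begin{equation}\label{ssc}
j''(f)[g,g]>0\qquad\text{for all }g\in\cK(f)\setminus\{0\},
\end{equation}
then there are $c,\delta>0$ such that
\begin{equation}\label{growth}
j(v)\geq j(f)+c\|v-f\|_\cU^2\qquad\text{for }v\in\Fad,\ \|v-f\|_\cU\le\delta.
\end{equation}
If $\Fad=\{v:f^-\le v\le f^+\text{ componentwise}\}$ with $f^\pm\in\cU$, and \eqref{vi} holds, then $\cK_0(f)=\cK(f)$, and \eqref{ssc} is equivalent to \eqref{growth}.
\item[(iv)] There is $\Lambda<\infty$, depending on the data but not on $\lambda$, such that for $\lambda>\Lambda$ the optimal control is unique and is the only element of $\Fad$ satisfying \eqref{vi}.
\end{enumerate}
\end{theorem}

Theorem \ref{main} contains the main theorem of \cite{KC}, see Remark \ref{rem-KC}. The Hessian is computed in \eqref{hess}. Hypothesis \ref{hyp} describes exactly the range in which the stationary operator is monotone up to a shift (Remark \ref{rem-sharp}). We do not claim that it is necessary for Theorem \ref{main}.

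Without the hypothesis we prove a weaker multiplier rule, which does not use uniqueness of the state. Let $\mathbb W=\{\phi\in D(\cA):\nabla\phi\in L^4\}$, with norm $\|\cA\phi\|_2+\|\nabla\phi\|_4$. This space contains all smooth compactly supported solenoidal fields, and it equals $D(\cA)$ if $\partial\Dom$ is $C^2$. Let
\[
\mathcal X=\{\phi\in C^1([0,T];\mathbb W):\phi(0)=0\},
\]
and let $\cL_u$ be the linearized operator \eqref{defL}. For $\lambda_0\in\{0,1\}$ and $q\in L^2(0,T;\HH)$, consider the conditions
\begin{equation}\label{fj}
\begin{aligned}
(q,\phi'+\cL_u\phi)_\cU&=\lambda_0(u-u_d,\phi)_\cU&&\text{for all }\phi\in\mathcal X,\\
(q+\lambda_0\lambda f,v-f)_\cU&\ge0&&\text{for all admissible }v.
\end{aligned}
\end{equation}
For $\lambda_0=1$, these are \eqref{adj-main}, in the sense of transposition, and \eqref{vi}.

\begin{theorem}\label{main2}
Let $\Dom$ be any bounded open set, let $u_0\in\HH$, and let $\mu,\beta>0$ be arbitrary. Then \eqref{ocp} has an optimal pair.
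\begin{enumerate}
\item[(i)] If $\Fad$ has an interior point in $\cU$, then every optimal pair $(f,u)$ satisfies \eqref{fj} with some $(\lambda_0,q)\neq(0,0)$.
\item[(ii)] For general $\Fad$, put $\mathcal F^\eta=\{v\in\cU:\operatorname{dist}(v,\Fad)\le\eta\}$. For almost every $\eta>0$, every optimal pair of the problem with admissible set $\mathcal F^\eta$ satisfies \eqref{fj} with $\lambda_0=1$ and some $q$.
\end{enumerate}
\end{theorem}

For example, (ii) covers balls of almost every radius. Theorem \ref{main2} asserts neither uniqueness nor finite energy of $q$.

\subsection*{Organization of the paper}
Section \ref{sec2} fixes the spaces and operators and proves the coercivity lemma. Section \ref{sec3} treats the state equation and the analyticity of $\cS$. Section \ref{sec4} solves the adjoint system and computes the derivatives of $j$. The optimality conditions are proved in Section \ref{sec5}.

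\section{Mathematical formulation}\label{sec2}

\subsection{Functional setting}
We write $\LL^r=L^r(\Dom;\mathbb R^3)$, with norm $\|\cdot\|_r$, and abbreviate $L^p(0,T;X)$ to $L^pX$. Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Dom;\mathbb R^3)$, and let $\HH$ and $\VV$ be its closures in $\LL^2$ and $H_0^1$. The norm of $\VV$ is $\|\nabla\cdot\|_2$. We have $\VV\subset\HH\subset\VV'$, and the first embedding is compact. The orthogonal projection of $\LL^2$ onto $\HH$ is $\mathcal P$. Fields in $\LL^{6/5}$ act on $\VV$ by integration, so we omit $\mathcal P$ from equations in $\VV'$. Constants $C$ depend only on $\Dom,T,\mu,\alpha,\beta$.

The Sobolev inequality $\|\phi\|_6\le C\|\nabla\phi\|_2$ holds on $H^1_0$ of any open set. The interpolation inequalities $\|\phi\|_3\le\|\phi\|_2^{1/2}\|\phi\|_6^{1/2}$ and $\|\phi\|_4\le\|\phi\|_2^{1/4}\|\phi\|_6^{3/4}$ give
\begin{equation}\label{interp}
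\max\big\{\|w\|_{L^4\LL^3},\|w\|_{L^{8/3}\LL^4}\big\}\le\|w\|_{L^\infty\LL^2}+\|w\|_{L^2\LL^6}.
\end{equation}

The next lemma is standard, cf.\ \cite[Chapter II, Theorem 1.8]{CV}. We recall the proof to show that the boundary plays no role.

\begin{lemma}\label{lem-chain}
Let $2\le p<\infty$ and $w\in L^2(s,T;\VV)\cap L^p(s,T;\LL^4)$. Suppose that $w'=F_1+F_2$ with $F_1\in L^2(s,T;\VV')$ and $F_2\in L^{p'}(s,T;\LL^{4/3})$. Then $w\in C([s,T];\HH)$, and $\|w\|_2^2$ is absolutely continuous with derivative $2\langle w',w\rangle$.
\end{lemma}

\begin{proof}
Extend $w$ in time by reflection and a cutoff, and mollify in time. The resulting smooth $\VV$-valued functions $w_\varepsilon$ converge in $L^2\VV\cap L^p\LL^4$, and the two parts of $w_\varepsilon'$ converge in $L^2\VV'$ and $L^{p'}\LL^{4/3}$. The identity for $w_\varepsilon-w_\delta$ shows that $(w_\varepsilon)$ is Cauchy in $C([s,T];\HH)$. Now pass to the limit in the integrated identity for $w_\varepsilon$.
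\end{proof}

\subsection{Linear operator}
Define $\cA:\VV\to\VV'$ by $\langle\cA w,\phi\rangle=(\nabla w,\nabla\phi)$. On $D(\cA)=\{w\in\VV:\cA w\in\HH\}$ it is positive and self-adjoint, with compact inverse. Let $(e_k)$ be an orthonormal basis of eigenfunctions, let $\HH_n=\operatorname{span}\{e_1,\dots,e_n\}$, and put $P_nF=\sum_{k\le n}\langle F,e_k\rangle e_k$. The operator $P_n$ is a contraction on $\VV$, $\HH$ and $\VV'$. The following estimate is of the type introduced in \cite{FJR}.

\begin{lemma}\label{lem-stokes}
Let $F\in L^1\VV'$ satisfy
\[
|\langle F(t),\phi\rangle|\le\rho_0(t)\|\phi\|_2+\rho_1(t)\|\nabla\phi\|_2+\rho_2(t)\|\phi\|_4\qquad(\phi\in\VV),
\]
and let $y$ be the $\HH_n$-valued solution of $y'+\mu\cA y+\alpha y=P_nF$, $y(0)=0$. Then, uniformly in $n$ and $\tau\le T$,
\[
\|y\|_{L^8(0,\tau;\LL^4)}\le C\big(\|\rho_0\|_{L^{4/3}(0,\tau)}+\|\rho_1\|_{L^4(0,\tau)}+\|\rho_2\|_{L^{8/3}(0,\tau)}\big).
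\]
\end{lemma}

\begin{proof}
Let $E(t)=e^{-t(\mu\cA+\alpha)}$. The spectral theorem gives $\|\nabla E(t)\phi\|_2\le Ct^{-1/2}\|\phi\|_2$, and hence $\|E(t)\phi\|_4\le Ct^{-3/8}\|\phi\|_2$. Write $E(t)=E(t/2)E(t/2)$ and estimate $\|E(t/2)P_nF(s)\|_2$ by duality. This gives
\[
\|E(t)P_nF(s)\|_4\le C\big(t^{-3/8}\rho_0(s)+t^{-7/8}\rho_1(s)+t^{-3/4}\rho_2(s)\big).
\]
By the Hardy--Littlewood--Sobolev inequality, convolution with $t_+^{-\theta}$ maps $L^p$ into $L^8$ if $\frac18<\theta<1$ and $\frac1p=\frac98-\theta$. Apply this to Duhamel's formula.
\end{proof}

\subsection{Trilinear form and bilinear operator}
Our conventions are $(\nabla w)_{ik}=\partial_kw_i$ and $(v\otimes w)_{ik}=v_iw_k$. For $u,v,w\in\VV$ let
\[
\langle\cB(u,v),w\rangle=b(u,v,w)=\int_\Dom(u\cdot\nabla)v\cdot w\dd x=\int_\Dom\nabla v:(w\otimes u)\dd x.
\]
By density of $\mathcal V$, we have $b(u,v,w)=-b(u,w,v)$. In particular, $b(u,v,v)=0$ and $\|\cB(u,v)\|_{\VV'}\le\|u\|_4\|v\|_4$.

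\subsection{Nonlinear operator}
For $u,w\in\VV$ define
\begin{align}
\cN(u)&=\mu\cA u+\alpha u+\cB(u,u)+\beta|u|^2u,\notag\\
\cL_uw&=\mu\cA w+\alpha w+\cB(u,w)+\cB(w,u)+\beta|u|^2w+2\beta(u\cdot w)u,\label{defL}
\end{align}
and
\[
\Phi(u)=\langle\cN(u),u\rangle=\mu\|\nabla u\|_2^2+\alpha\|u\|_2^2+\beta\|u\|_4^4,\qquad a_u(w)=\langle\cL_uw,w\rangle.
\]
The quadratic part of $\cN$ at $u$ is described by
\[
M_u(\phi)=-\nabla\phi+2\beta\,u\otimes\phi+\beta(u\cdot\phi)I,\qquad
\langle\cQ_u(w_1,w_2),\phi\rangle=\int_\Dom M_u(\phi):(w_1\otimes w_2)\dd x.
\]
Indeed, expanding the products gives
\begin{align}
\cN(u+w)&=\cN(u)+\cL_uw+\cQ_u(w,w)+\beta|w|^2w,\label{taylor}\\
\cN(u+\tfrac w2)-\cN(u-\tfrac w2)&=\cL_uw+\tfrac\beta4|w|^2w.\label{mid}
\end{align}
H\"older's inequality shows that
\begin{equation}\label{lower}
|\langle\cL_uw-\mu\cA w-\alpha w,\phi\rangle|\le2\|u\|_4\|w\|_4\|\nabla\phi\|_2+3\beta\|u\|_4^2\|w\|_4\|\phi\|_4.
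\end{equation}
The point of the next lemma is that its constants do not depend on $u$.

\begin{lemma}\label{lem-key}
Assume Hypothesis \ref{hyp}. For all $u,w\in\VV$ we have $a_u(w)\geq0$ and
\begin{align}
\|w\|_6+\|M_u(w)\|_2&\le Ca_u(w)^{1/2},\label{k1}\\
\|\nabla w\|_2&\le Ca_u(w)^{1/2}+C\||u|w\|_2,\label{k2}\\
|\langle\cN(u),w\rangle|&\le C\Phi(u)^{1/2}a_u(w)^{1/2}.\label{k3}
\end{align}
\end{lemma}

\begin{proof}
Put $G=\nabla w-\frac1{2\mu}u\otimes w$ and $\sigma=\beta-\frac1{4\mu}\geq0$. Since $b(w,u,w)=-\int_\Dom\nabla w:(u\otimes w)\dd x$, completing the square gives
\begin{equation}\label{square}
a_u(w)=\mu\|G\|_2^2+2\beta\|u\cdot w\|_2^2+\sigma\||u|w\|_2^2+\alpha\|w\|_2^2.
\end{equation}
This proves nonnegativity and \eqref{k2}. It also bounds
\[
M_u(w)=-G+2\sigma\,u\otimes w+\beta(u\cdot w)I.
\]

Next we argue as in the proof of the diamagnetic inequality. The function $|w|$ lies in $H^1_0(\Dom)$, its gradient vanishes a.e.\ on $\{w=0\}$, and elsewhere
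\[
\nabla|w|=(\nabla w)^{\top}\frac w{|w|}=G^{\top}\frac w{|w|}+\frac{u\cdot w}{2\mu}\,\frac w{|w|}.
\]
Hence $\|\nabla|w|\|_2\le\|G\|_2+\frac1{2\mu}\|u\cdot w\|_2$. The Sobolev inequality for $|w|$ completes the proof of \eqref{k1}.

Finally, $\int_\Dom\nabla u:(u\otimes w)\dd x=b(w,u,u)=0$, so $(\nabla u,\nabla w)=(\nabla u,G)$. Therefore
\[
\langle\cN(u),w\rangle=\mu(\nabla u,G)+\alpha(u,w)+\int_\Dom M_u(w):(u\otimes u)\dd x-2\beta\int_\Dom|u|^2(u\cdot w)\dd x.
\]
Each term is bounded by $C\Phi(u)^{1/2}a_u(w)^{1/2}$, by \eqref{square} and \eqref{k1}.
\end{proof}

\begin{remark}\label{rem-sharp}
By \eqref{mid}, $\cN$ is monotone under Hypothesis \ref{hyp}. If $4\beta\mu<1$, then $\cN+cI$ is not monotone for any $c\in\mathbb R$.

To see this, take cylindrical coordinates $(r,\theta,x_3)$ centred in $\Dom$. Let $0\ne\zeta\in C_c^\infty(-2,-1)$ and $\chi=\zeta(n^{-1}\log r)\zeta(x_3/\delta)$, with $\delta$ small and fixed and $n$ large. Choose an axisymmetric $\psi\in C_c^\infty(\Dom\cap\{r>0\})$ equal to $2\mu x_3$ near the support of $\chi$. The fields $w=\chi e_\theta$ and $u=r^{-1}(-\partial_3\psi\,e_r+\partial_r\psi\,e_3)$ belong to $\mathcal V$. On the support of $\chi$ we have $u=-2\mu e_r/r$, so $u\cdot w=0$ and $G=e_\theta\otimes\nabla\chi$. Identity \eqref{square}, which holds for either sign of $\sigma$, becomes
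\[
a_u(w)=\mu\|\nabla\chi\|_2^2-\mu(1-4\beta\mu)\|\chi/r\|_2^2+\alpha\|\chi\|_2^2.
\]
As $n\to\infty$ we have $\|\chi\|_{H^1}\to0$, whereas $\|\chi/r\|_2^2$ is proportional to $n$. Thus $a_u(w)+c\|w\|_2^2\to-\infty$.
\end{remark}

\section{State equation}\label{sec3}

\subsection{Abstract formulation and weak solution}
In this subsection $\mu,\beta>0$ are arbitrary.

\begin{definition}
Given $u_0\in\HH$ and $f\in\cU$, a \emph{weak solution} of \eqref{cbf} is a function $u\in\cE$ with $u(0)=u_0$ and $u'+\cN(u)=f$ in $L^{4/3}\VV'$.
\end{definition}

For $u\in L^2\VV\cap L^4\LL^4$ we have $\cN(u)\in L^2\VV'+L^{4/3}\LL^{4/3}$. By Lemma \ref{lem-chain}, any solution in this class is continuous in $\HH$ and satisfies $\frac12\ddt\|u\|_2^2+\Phi(u)=(f,u)$. Consequently,
\begin{equation}\label{energy}
\sup_t\|u(t)\|_2^2+\int_0^T\Phi(u)\dd t\le C\big(\|u_0\|_2+\|f\|_\cU\big)^2.
\end{equation}

\begin{lemma}\label{lem-compact}
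A weak solution exists for each $f\in\cU$. If $f_n\rightharpoonup f$ in $\cU$ and $u_n$ is a weak solution with data $(u_0,f_n)$, then a subsequence of $(u_n)$ converges in $L^2\HH$ to a weak solution with data $(u_0,f)$.
\end{lemma}

\begin{proof}
By \eqref{energy}, $(u_n)$ is bounded in $\cE$ and $(u_n')$ is bounded in $L^{4/3}\VV'$. The Aubin--Lions lemma \cite[Chapter III, Theorem 2.1]{T} gives a subsequence converging to some $u$ in $L^2\HH$ and almost everywhere. Hence $u_n\otimes u_n\rightharpoonup u\otimes u$ in $L^2$ and $|u_n|^2u_n\rightharpoonup|u|^2u$ in $L^{4/3}$ of space-time. The equation passes to the limit, and so does the initial condition, by weak convergence in $W^{1,4/3}(0,T;\VV')$. The same argument applies to the Galerkin solutions of $u_n'+P_n\cN(u_n)=P_nf$, $u_n(0)=P_nu_0$, and gives existence.
\end{proof}

\subsection{Well-posedness and smoothing}
From here to the end of Section \ref{sec4} we assume Hypothesis \ref{hyp}. As in \cite{KZ}, we gain regularity by differentiating in time. Inequality \eqref{k3} supplies the rate that we need.

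\begin{proposition}\label{prop-smooth}
The weak solution is unique. If $f=0$, then $\|u(t)\|_4^4\le C\|u_0\|_2^2/t$ for a.e.\ $t\in(0,T)$.
\end{proposition}

\begin{proof}
Let $w$ be the difference and $m$ the mean of two solutions with the same data. By \eqref{mid} and Lemma \ref{lem-chain},
\[
\frac12\ddt\|w\|_2^2+a_m(w)+\frac\beta4\|w\|_4^4=0,
\]
so $w=0$.

Let $f=0$. The Galerkin solutions are smooth in time and satisfy $\int_0^T\Phi(u_n)\dd t\le\frac12\|u_0\|_2^2$. Their derivative $v=u_n'$ solves $v'+P_n\cL_{u_n}v=0$. By \eqref{k3},
\[
\|v\|_2^2=-\langle\cN(u_n),v\rangle\le C\Phi(u_n)^{1/2}a_{u_n}(v)^{1/2}.
\]
Young's inequality now gives
\[
\ddt\big(t^2\|v\|_2^2\big)=2t\|v\|_2^2-2t^2a_{u_n}(v)\le C\Phi(u_n).
\]
Thus $t\|v(t)\|_2\le C\|u_0\|_2$, and $\beta\|u_n\|_4^4\le\Phi(u_n)=-(v,u_n)\le C\|u_0\|_2^2/t$. Fatou's lemma concludes the proof.
\end{proof}

\subsection{The linearized system}
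Let $K\geq1$. We say that a weak solution $u$ is \emph{of class $K$} if
\begin{equation}\label{class}
U(t):=\|u(t)\|_4\le Kt^{-1/4}+\gamma(t)\quad\text{a.e., for some $\gamma\ge0$ with }\|\gamma\|_{L^8(0,T)}\le K.
\end{equation}
Constants $C_K$ may also depend on $K$. In Proposition \ref{prop-lin}, Lemma \ref{lem-multi} and Proposition \ref{prop-local}, $T$ enters the constants only through nonnegative powers. The same constants therefore serve on all shorter intervals.

Put $[w]=\|t^{-1/2}w\|_{L^\infty\LL^2}+\|t^{-1/2}w\|_{L^2\LL^6}$, and let $\cZ$ be the Banach space defined by the norm
\[
\|w\|_\cZ=[w]+\|w\|_{L^8\LL^4}+\|w\|_{L^2\VV}+\|w'\|_{L^2\VV'}.
\]
It embeds continuously in $\cE$, and its elements vanish at $t=0$. Write $W(t)=\|w(t)\|_4$. By \eqref{interp} and H\"older's inequality, for $\tau\le T$,
\begin{equation}\label{z1}
\|t^{-1/2}w\|_{L^4\LL^3}\le[w],\quad\|t^{-1/2}W\|_{L^{8/3}}\le[w],\quad
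\|t^{-1/4}W\|_{L^4(0,\tau)}\le[w]^{1/2}\|W\|_{L^8(0,\tau)}^{1/2}.
\end{equation}
If $u$ is of class $K$, it follows that, with all time norms taken over $(0,\tau)$,
\begin{equation}\label{z2}
\|UW\|_{L^4}+\|U^2W\|_{L^{8/3}}\le K[w]^{1/2}\|W\|_{L^8}^{1/2}+2K^2[w]+\|\gamma W\|_{L^4}+2\|\gamma^2W\|_{L^{8/3}}.
\end{equation}
The right-hand side is at most $C_K([w]+\|W\|_{L^8})$.

Let $\cY_u$ be the space of those $F\in L^2\VV'$ for which there are functions $\rho,\rho_1,\rho_2\geq0$ such that
\begin{equation}\label{defY}
|\langle F(t),\phi\rangle|\le\min\big\{\rho(t)\,a_{u(t)}(\phi)^{1/2},\ \rho_1(t)\|\nabla\phi\|_2+\rho_2(t)\|\phi\|_4\big\}
\end{equation}
for a.e.\ $t$ and all $\phi\in\VV$, and such that $\|t^{-1/2}\rho\|_{L^2}+\|\rho_1\|_{L^4}+\|\rho_2\|_{L^{8/3}}$ is finite. The infimum of this sum defines the norm $\|F\|_{\cY_u}$.

\begin{proposition}\label{prop-lin}
Let $u$ be of class $K$, let $g\in\cU$ and let $F\in\cY_u$. The problem
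\[
w'+\cL_uw=g+F,\qquad w(0)=0
\]
has a unique solution $w=\cT_u(g+F)$ in $\cE$. It belongs to $\cZ$, and $\|w\|_\cZ\le C_K(\|g\|_\cU+\|F\|_{\cY_u})$.
\end{proposition}

\begin{proof}
The operator $\cL_u$ is bounded from $L^2\VV\cap L^4\LL^4$ into $L^2\VV'+L^{4/3}\LL^{4/3}$. Uniqueness therefore follows from Lemma \ref{lem-chain} and $a_u\ge0$.

For existence, fix $\rho,\rho_1,\rho_2$ as in \eqref{defY} and put
\[
D=\|g\|_\cU+\|t^{-1/2}\rho\|_{L^2}+\|\rho_1\|_{L^4}+\|\rho_2\|_{L^{8/3}}.
\]
The Galerkin system $w'+P_n\cL_uw=P_n(g+F)$, $w(0)=0$, is linear with integrable coefficients. We estimate its solution uniformly in $n$.

\smallskip\noindent\emph{Weighted energy estimate.}
Testing with $w$ and using the first bound in \eqref{defY}, we get
\[
\ddt\|w\|_2^2+a_u(w)\le2\|g\|_2\|w\|_2+\rho^2.
\]
Hence, for $\varepsilon>0$,
\[
\ddt\frac{\|w\|_2^2}{t+\varepsilon}+\frac{a_u(w)}{t+\varepsilon}
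\le\frac{2\|g\|_2\|w\|_2}{t+\varepsilon}-\frac{\|w\|_2^2}{(t+\varepsilon)^2}+\frac{\rho^2}t\le\|g\|_2^2+\frac{\rho^2}t.
\]
Integrate, let $\varepsilon\to0$ and use \eqref{k1}. The result is
\begin{equation}\label{weighted}
[w]^2+\int_0^Tt^{-1}a_u(w)\dd t\le CD^2.
\end{equation}

\smallskip\noindent\emph{Estimate in $L^8\LL^4$.}
The quantity $X(\tau)=\|W\|_{L^8(0,\tau)}$ is finite. Lemma \ref{lem-stokes}, \eqref{lower} and the second bound in \eqref{defY} give
\[
X(\tau)\le CD+C\big(\|UW\|_{L^4(0,\tau)}+\|U^2W\|_{L^{8/3}(0,\tau)}\big).
\]
Insert \eqref{z2} and \eqref{weighted}, and absorb the term containing $X(\tau)^{1/2}$. For some constant $C_0\geq1$,
\[
X(\tau)\le C_KD+C_0\big(\|\gamma W\|_{L^4(0,\tau)}+\|\gamma^2W\|_{L^{8/3}(0,\tau)}\big).
\]
Divide $[0,T]$ into at most $1+(4C_0K)^8$ intervals $[t_{k-1},t_k]$ on each of which the $L^8$ norm of $\gamma$ is at most $1/(4C_0)$. Splitting the norms at $t_{k-1}$, we find
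\[
X(t_k)\le C_KD+C_0(K+K^2)X(t_{k-1})+\tfrac12X(t_k).
\]
By induction, $X(T)\le C_KD$.

\smallskip\noindent\emph{Passage to the limit.}
The left-hand side of \eqref{z2} is now bounded by $C_KD$. Then \eqref{k2} and \eqref{weighted} bound $w$ in $L^2\VV$, and the equation and \eqref{lower} bound $w'$ in $L^2\VV'$. Thus $\|w\|_\cZ\le C_KD$. A subsequence converges weakly in $L^2\VV\cap H^1(0,T;\VV')\cap L^8\LL^4$. Its limit solves the linear problem and satisfies the same bound, by lower semicontinuity.
\end{proof}

\subsection{Analyticity and Lipschitz estimates}

\begin{lemma}\label{lem-multi}
If $u$ is of class $K$ and $w_1,w_2,w_3\in\cZ$, then
\[
\|\cQ_u(w_1,w_2)\|_{\cY_u}\le C_K\|w_1\|_\cZ\|w_2\|_\cZ,\qquad
\|(w_1\cdot w_2)w_3\|_{\cY_u}\le C\|w_1\|_\cZ\|w_2\|_\cZ\|w_3\|_\cZ.
\]
\end{lemma}

\begin{proof}
Let $W_i=\|w_i\|_4\in L^8(0,T)$. For the quadratic term, \eqref{k1} and the definition of $M_u$ allow us to take
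\[
\rho=CW_1W_2,\qquad\rho_1=W_1W_2,\qquad\rho_2=3\beta(UW_1)W_2.
\]
The required norms are bounded because $t^{-1/4}W_i$ and $UW_1$ lie in $L^4$, by \eqref{z1} and \eqref{z2}. For the cubic term, the bound on $\|\phi\|_6$ in \eqref{k1} allows us to take
\[
\rho=CW_1W_2\|w_3\|_3,\qquad\rho_1=0,\qquad\rho_2=W_1W_2W_3.
\]
Here $W_1W_2\in L^4$, $t^{-1/2}\|w_3\|_3\in L^4$ and $\rho_2\in L^{8/3}$, with the stated bounds.
\end{proof}

\begin{proposition}\label{prop-local}
For each $K$ there is $\varepsilon_K>0$ with the following property. If $u=\cS(f)$ is of class $K$, then $g\mapsto w=\cS(f+g)-u$ is real analytic from $\{\|g\|_\cU<\varepsilon_K\}$ into $\cZ$. Moreover $\|w\|_\cZ\le C_K\|g\|_\cU$, and
\begin{equation}\label{expand}
w=z-\cT_u\cQ_u(z,z)+O(\|g\|_\cU^3)\quad\text{in }\cZ,\qquad\text{where }z=\cT_ug.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{prop-lin} and Lemma \ref{lem-multi},
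\[
\Pi(w)=\cT_u\big(\cQ_u(w,w)+\beta|w|^2w\big)
\]
is a continuous polynomial map of $\cZ$ into itself, with $\|\Pi'(w)\|\le C_K(\|w\|_\cZ+\|w\|_\cZ^2)$. Choose $r_K$ such that $\|\Pi'\|\le\frac12$ on the closed ball of radius $r_K$. Choose $\varepsilon_K$ such that $\|\cT_ug\|_\cZ<r_K/2$ when $\|g\|_\cU<\varepsilon_K$.

The contraction principle gives a unique solution of $w+\Pi(w)=\cT_ug$ in that ball, and $\|w\|_\cZ\le2\|\cT_ug\|_\cZ$. Since $I+\Pi'(w)$ is invertible, $w$ is analytic in $g$ by the analytic implicit function theorem \cite[Section 15]{D}. By \eqref{taylor}, $u+w$ is a weak solution with force $f+g$, so it equals $\cS(f+g)$. Substituting $w=z+O(\|g\|_\cU^2)$ in $\Pi(w)$ gives \eqref{expand}.
\end{proof}

So far, only unforced solutions are known to satisfy \eqref{class}. We now remove this restriction.

\begin{theorem}\label{thm-state}
For every $L>0$ there is $K$ such that $\cS(f)$ is of class $K$ whenever $\|u_0\|_2+\|f\|_\cU\le L$. The map $f\mapsto\cS(f)-\cS(0)$ is real analytic from $\cU$ into $\cZ$ and Lipschitz on bounded sets.
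\end{theorem}

\begin{proof}
By \eqref{energy}, solutions with such data are bounded in $\HH$ by $CL$. By Proposition \ref{prop-smooth}, there is $K_1=K_1(L)$ such that every unforced solution with initial norm at most $CL$ is of class $K_1$, with $\gamma=0$. Choose $0=s_0<\dots<s_N=T$ with
\[
\|f\|_{L^2(s_{k-1},s_k;\LL^2)}\le\tfrac12\varepsilon_{K_1},\qquad N\le1+4L^2/\varepsilon_{K_1}^2,
\]
and put $u^k=\cS(f\mathbf 1_{(0,s_k)})$.

By uniqueness, $u^k=u^{k-1}$ on $[0,s_{k-1}]$. On $[s_{k-1},T]$ the solution $u^{k-1}$ is unforced, so it is of class $K_1$ once the time origin is moved to $s_{k-1}$. Apply Proposition \ref{prop-local} on this interval with $g=f\mathbf 1_{(s_{k-1},s_k)}$. We obtain $\|u^k-u^{k-1}\|_{L^8\LL^4}\le C_{K_1}\varepsilon_{K_1}$, with constants independent of $k$. Summing over $k$ gives
\[
\|\cS(f)-\cS(0)\|_{L^8\LL^4}\le NC_{K_1}\varepsilon_{K_1}.
\]
Hence \eqref{class} holds with $\gamma=\|\cS(f)-\cS(0)\|_4$ and some $K=K(L)$.

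Proposition \ref{prop-local} now applies at every point of a given ball of $\cU$, with the same constants. Dividing the segment between two points $f_1,f_2$ of the ball into pieces shorter than $\varepsilon_K$, we obtain $\cS(f_1)-\cS(f_2)\in\cZ$ and $\|\cS(f_1)-\cS(f_2)\|_\cZ\le C_K\|f_1-f_2\|_\cU$. Analyticity near each point follows from the same proposition.
\end{proof}

\section{Adjoint system}\label{sec4}

Let $u=\cS(f)$ and $h\in\cU$. Define $\cL_u^*$ by $\langle\cL_u^*q,\phi\rangle=\langle\cL_u\phi,q\rangle$, and consider
\begin{equation}\label{adj}
-q'+\cL_u^*q=h,\qquad q(T)=0.
\end{equation}
For $h=u-u_d$ this is \eqref{adj-main}. Using $b(\phi,u,q)=-b(\phi,q,u)$, we can write
\begin{equation}\label{adjform}
\begin{aligned}
\langle\cL_u^*q,\phi\rangle={}&\int_\Dom(\mu\nabla q+q\otimes u):\nabla\phi\dd x+\alpha(q,\phi)\\
&+\int_\Dom\big[-(\nabla q)^{\top}u+\beta|u|^2q+2\beta(u\cdot q)u\big]\cdot\phi\dd x.
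\end{aligned}
\end{equation}

\begin{definition}\label{def-adj}
A \emph{weak solution} of \eqref{adj} is a function $q$ which belongs to $L^\infty(s,T;\HH)\cap L^2(s,T;\VV)$ for every $s\in(0,T)$, satisfies the equation as a $\VV'$-valued distribution, and has $q(T)=0$.
\end{definition}

On $(s,T)$ we have $u\in L^8\LL^4$ by Theorem \ref{thm-state}, and $q\in L^{8/3}\LL^4$ by \eqref{interp}. On this interval the first line of \eqref{adjform} therefore defines an element of $L^2\VV'$, and the bracket in the second line lies in $L^{8/5}\LL^{4/3}$. So Lemma \ref{lem-chain} applies with $p=8/3$ to every weak solution. In particular $q\in C((0,T];\HH)$, which gives a meaning to $q(T)$.

\subsection{Well-posedness and duality}

\begin{proposition}\label{prop-adj}
System \eqref{adj} has a unique weak solution, and
\begin{equation}\label{qest}
\|q\|_{L^\infty\HH}^2+\|q\|_{L^2\LL^6}^2+\int_0^T\big(a_u(q)+\|M_u(q)\|_2^2\big)\dd t\le C\|h\|_\cU^2.
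\end{equation}
The functions $t^{1/4}\nabla q$ and $t^{1/4}|u|q$ are square integrable, and so are $\nabla q$ and $|u|q$ if $4\beta\mu>1$. For $g\in\cU$ and $F\in\cY_u$,
\begin{equation}\label{dual}
(h,\cT_u(g+F))_\cU=(g,q)_\cU+\int_0^T\langle F,q\rangle\dd t.
\end{equation}
\end{proposition}

\begin{proof}
If $h=0$, Lemma \ref{lem-chain} gives $\|q(s)\|_2^2+2\int_s^Ta_u(q)\dd t=0$ for $s>0$. This proves uniqueness.

The Galerkin solutions satisfy $-\frac12\ddt\|q_n\|_2^2+a_u(q_n)=(h,q_n)$ and $q_n(T)=0$. With \eqref{k1}, this gives \eqref{qest} for $q_n$, and hence a bound in $L^{8/3}\LL^4$. Since $t^{1/4}U\in L^8(0,T)$ by \eqref{class}, the sequence $t^{1/4}|u|q_n$ is bounded in $L^2\LL^2$. By \eqref{k2}, the same holds for $t^{1/4}\nabla q_n$. If $4\beta\mu>1$, then \eqref{square} and \eqref{k2} give both bounds without the weight.

By \eqref{adjform}, $(q_n')$ is bounded in $L^{8/5}(s,T;\VV')$ for each $s>0$. A weak limit $q$ is therefore a weak solution. The estimates pass to $q$, because $\int_s^Ta_u(\cdot)\dd t$ is a continuous nonnegative quadratic form on $L^2(s,T;\VV)\cap L^{8/3}(s,T;\LL^4)$, and hence is weakly lower semicontinuous.

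Let $w=\cT_u(g+F)\in\cZ$. Lemma \ref{lem-chain} with $p=8/3$, applied to $w\pm q$ on $(s,T)$, gives
\[
-(w(s),q(s))=\int_s^T\big[\langle g+F,q\rangle-(h,w)\big]\dd t.
\]
The left-hand side is $O(s^{1/2})$, and $|\langle F,q\rangle|\le\rho\,a_u(q)^{1/2}\in L^1(0,T)$. Letting $s\to0$ proves \eqref{dual}.
\end{proof}

\begin{remark}\label{rem-KC}
If $4\beta\mu>1$, then $q\in L^\infty\HH\cap L^2\VV$ and $|u|q\in L^2\LL^2$, and \eqref{adjform} gives $q'\in L^2\VV'+L^{4/3}\LL^{4/3}$. This is the class used in \cite{KC}. Conversely, every solution in that class satisfies Definition \ref{def-adj}. The adjoint state constructed in \cite{KC} is thus unique and equals ours.
\end{remark}

\subsection{Derivatives of the cost}

\begin{proposition}\label{prop-cost}
Let $u=\cS(f)$, let $q$ solve \eqref{adj-main}, and put $z=\cT_ug$. Then $j'(f)g=(q+\lambda f,g)_\cU$ and
\begin{equation}\label{hess}
j''(f)[g,g]=\lambda\|g\|_\cU^2+\Xi_f(g),\qquad
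\Xi_f(g)=\int_0^T\!\!\int_\Dom\big[|z|^2-2M_u(q):(z\otimes z)\big]\dd x\dd t.
\end{equation}
The form $\Xi_f$ is sequentially weakly continuous on $\cU$. There is $\Lambda$, independent of $\lambda$, such that $|\Xi_f(g)|\le\Lambda\|g\|_\cU^2$ for all $f\in\Fad$ and $g\in\cU$.
\end{proposition}

\begin{proof}
The functional $j$ is analytic by Theorem \ref{thm-state}. With $w=\cS(f+g)-u$,
\[
j(f+g)-j(f)=(u-u_d,w)_\cU+\tfrac12\|w\|_\cU^2+\lambda(f,g)_\cU+\tfrac\lambda2\|g\|_\cU^2.
\]
By \eqref{expand} and \eqref{dual}, we have $\|w\|_\cU^2=\|z\|_\cU^2+O(\|g\|_\cU^3)$ and
\[
(u-u_d,w)_\cU=(q,g)_\cU-\int_0^T\langle\cQ_u(z,z),q\rangle\dd t+O(\|g\|_\cU^3).
\]
This identifies both derivatives. By \eqref{qest},
\[
|\Xi_f(g)|\le\|z\|_\cU^2+C\|u-u_d\|_\cU\|z\|_{L^4\LL^4}^2.
\]
Since $\Fad$ is bounded, \eqref{energy}, Theorem \ref{thm-state} and Proposition \ref{prop-lin} give the uniform bound.

If $g_k\rightharpoonup g$, then $z_k=\cT_ug_k\rightharpoonup z$ in $\cZ$, so $z_k\to z$ in $L^2\HH$ by the Aubin--Lions lemma. Interpolation with the bound in $L^2\VV$ gives convergence in $L^2\LL^4$. Interpolation with the bound in $L^8\LL^4$ then gives convergence in $L^4\LL^4$. As $M_u(q)$ is square integrable, $\Xi_f(g_k)\to\Xi_f(g)$.
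\end{proof}

\section{Existence of an optimal pair and optimality conditions}\label{sec5}

\begin{theorem}[Existence of an optimal pair]\label{thm-exist}
For all $\mu,\beta>0$, problem \eqref{ocp} has a solution.
\end{theorem}

\begin{proof}
Take a minimizing sequence $(f_n,u_n)$. Along a subsequence, $f_n\rightharpoonup f\in\Fad$, and by Lemma \ref{lem-compact} the states converge in $\cU$ to a weak solution $u$ with force $f$. Then $\mathcal J(f,u)\le\liminf\mathcal J(f_n,u_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The existence and uniqueness statements are Lemma \ref{lem-compact}, Proposition \ref{prop-smooth} and Theorem \ref{thm-exist}. Part (i) follows from Theorem \ref{thm-state}. Part (ii) follows from Propositions \ref{prop-adj} and \ref{prop-cost} and the convexity of $\Fad$. Given Proposition \ref{prop-cost}, the remaining parts follow from the classical argument for Legendre forms, cf.\ \cite[Chapter 3]{BS}, which we include.

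\smallskip\noindent\emph{Step 1: the necessary condition.}
If $g\in\mathcal R(f)\cap\ker j'(f)$, then $f+sg\in\Fad$ for small $s>0$, and
\[
j(f+sg)-j(f)=\tfrac{s^2}2j''(f)[g,g]+o(s^2).
\]
Local minimality thus gives $j''(f)[g,g]\geq0$, and \eqref{growth} gives $j''(f)[g,g]\ge2c\|g\|_\cU^2$. Both inequalities extend to $\cK_0(f)$ by continuity.

\smallskip\noindent\emph{Step 2: the sufficient condition.}
Assume \eqref{vi} and \eqref{ssc}, and suppose that \eqref{growth} fails. Then there are $f+s_kg_k\in\Fad$ with $s_k\downarrow0$, $\|g_k\|_\cU=1$ and $j(f+s_kg_k)<j(f)+s_k^2/k$. We may assume that $g_k\rightharpoonup g$, and $g$ lies in the closed convex cone $\overline{\mathcal R(f)}$. Taylor's formula gives
\[
s_k^{-1}j'(f)g_k+\tfrac12\big(\lambda+\Xi_f(g_k)\big)\le o(1).
\]
Since $j'(f)g_k\ge0$ and $\Xi_f(g_k)\to\Xi_f(g)$, we obtain $j'(f)g=0$ and $\lambda+\Xi_f(g)\le0$. Thus $g\in\cK(f)\setminus\{0\}$. As $\|g\|_\cU\le1$, we get $j''(f)[g,g]\le\lambda+\Xi_f(g)\le0$, which contradicts \eqref{ssc}.

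\smallskip\noindent\emph{Step 3: box constraints.}
Assume \eqref{vi}, and let $g\in\cK(f)$. Then $g_i\geq0$ a.e.\ where $f_i=f_i^-$, and $g_i\le0$ a.e.\ where $f_i=f_i^+$. Localizing \eqref{vi} gives $(q+\lambda f)_ig_i\ge0$ a.e., and these products vanish because $j'(f)g=0$. Let $v^k$ be the pointwise projection of $f+g/k$ onto the box, and put $g^k=k(v^k-f)\in\mathcal R(f)$. Then $|g^k_i|\le|g_i|$ and $g^k\to g$ a.e. Hence $j'(f)g^k=0$ and $g^k\to g$ in $\cU$. So $\cK_0(f)=\cK(f)$, and Steps 1 and 2 give the equivalence in (iii).

\smallskip\noindent\emph{Step 4: large $\lambda$.}
If $\lambda>\Lambda$, then $j''(f)[g,g]\geq(\lambda-\Lambda)\|g\|_\cU^2$ for all $f\in\Fad$. Thus $j$ is strictly convex on $\Fad$, which proves (iv). \qed

\subsection{Proof of Theorem \ref{main2}}
Existence is Theorem \ref{thm-exist}. For the multiplier rules we vary the state and read off the force, as in the theory of singular control systems \cite{L,F}. Part (ii) uses Clarke's observation \cite{Cl} that a monotone value function makes almost every problem in the family calm.

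Let $\mathcal F$ be the admissible set, namely $\Fad$ in (i) and $\mathcal F^\eta$ in (ii), and let $(f,u)$ be an optimal pair. Elements of $\mathbb W$ are bounded, since their extensions by zero lie in $W^{1,4}(\mathbb R^3)$. As $u\in\cE$, it follows that $\phi'+\cL_u\phi\in L^2\HH$ for $\phi\in\mathcal X$. For $v\in\mathcal F$ and $\phi\in\mathcal X$ put
\[
d=\mathcal P(v-f)-(\phi'+\cL_u\phi)\in L^2\HH,\qquad e=(u-u_d,\phi)_\cU+\lambda(f,v-f)_\cU.
\]
These pairs $(d,e)$ form a convex set $\mathcal M\subset L^2\HH\times\mathbb R$ containing the origin. It suffices to find $(q,\lambda_0)\ne0$, with $\lambda_0\ge0$ in (i) and $\lambda_0>0$ in (ii), such that
\begin{equation}\label{sep}
(q,d)_\cU+\lambda_0e\geq0\qquad\text{for all }(d,e)\in\mathcal M.
\end{equation}
Indeed, taking $v=f$ and $\pm\phi$ gives the first line of \eqref{fj}, and taking $\phi=0$ gives the second. A positive $\lambda_0$ can be normalized to $1$.

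For $0<\varepsilon\le1$, identity \eqref{taylor} shows that $u+\varepsilon\phi$ is a weak solution with force
\[
f_\varepsilon=f+\varepsilon(v-f-d)+\varepsilon^2r_\varepsilon,\qquad
r_\varepsilon=(\phi\cdot\nabla)\phi+\beta\big(|\phi|^2u+2(u\cdot\phi)\phi+\varepsilon|\phi|^2\phi\big).
\]
The family $r_\varepsilon$ is bounded in $\cU$, and
\begin{equation}\label{costvar}
\mathcal J(f_\varepsilon,u+\varepsilon\phi)=\mathcal J(f,u)+\varepsilon\big(e-\lambda(f,d)_\cU\big)+O(\varepsilon^2).
\end{equation}

\smallskip\noindent\emph{Proof of (i).}
Let $\mathcal O$ be the set of all $(d,e+s)$ with $v\in\operatorname{int}\mathcal F$, $\phi\in\mathcal X$ and $s>0$. It is nonempty and convex. It is also open: adding a small $\xi\in L^2\HH$ to $v$ changes $d$ by $\xi$, and the change in $e$ can be compensated by $s$.

If $v\in\operatorname{int}\mathcal F$ and $d=0$, then $f_\varepsilon=(1-\varepsilon)f+\varepsilon(v+\varepsilon r_\varepsilon)$ is admissible for small $\varepsilon$, so $e\geq0$ by \eqref{costvar}. Hence $0\notin\mathcal O$. The Hahn--Banach theorem gives $(q,\lambda_0)\neq0$ with $(q,d)_\cU+\lambda_0(e+s)\ge0$ on $\mathcal O$. Letting $s\to\infty$ shows that $\lambda_0\ge0$. Letting $s\to0$, and using the density of $\operatorname{int}\mathcal F$ in $\mathcal F$, gives \eqref{sep}.

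\smallskip\noindent\emph{Proof of (ii).}
The optimal value $\nu(\eta)$ over $\mathcal F^\eta$ is nonincreasing, and hence differentiable at almost every $\eta>0$. At such a point there is $c>0$ with $\nu(\eta+s)\ge\nu(\eta)-cs$ for small $s\ge0$. Since $f+\varepsilon(v-f)\in\mathcal F^\eta$, we have $f_\varepsilon\in\mathcal F^{\eta+s}$ with $s=\varepsilon\|d\|_\cU+\varepsilon^2\|r_\varepsilon\|_\cU$. By \eqref{costvar},
\[
e\ge-c'\|d\|_\cU\quad\text{on }\mathcal M,\qquad\text{where }c'=c+\lambda\|f\|_\cU.
\]
Thus $\mathcal M$ is disjoint from the open convex cone $\{(d,e):e<-c'\|d\|_\cU\}$. Separating the two sets gives a functional $(q,\lambda_0)$ which satisfies \eqref{sep} and is negative on the cone. The cone contains $(0,-1)$, so $\lambda_0>0$. \qed

\end{document}
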